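# One Lyapunov function for peer and pool exclusion in the public goods game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Chen, and Perc studied a public goods game in which monitors punish defectors when they are few and exclude them when they are many. Their main analytical claim is that pure exclusion produces a limit cycle. We settle the dynamics of pure exclusion in their model with one identity, using no Jacobian matrix, center manifold, or stability criterion for heteroclinic cycles. The oscillations exist, but the limit cycle does not. When excluders can invade defectors, pool exclusion makes every nonconstant interior orbit closed, whereas peer exclusion drives every such orbit to an asymptotically stable heteroclinic cycle. No admissible parameter values give an isolated periodic orbit. We also prove the locally stable coexistence that Liu et al. found numerically at intermediate thresholds, in all seven cases shown in their figures.

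**Defectors exploit cooperators, excluders can displace defectors, and cooperators undercut excluders by saving the cost of monitoring. Such a chain makes strategy frequencies oscillate. The oscillations may keep their size, settle at a preferred size, or grow until each strategy in turn almost disappears, and these outcomes are easily confused in a simulation. For pure exclusion, a single function tells them apart. Its rate of change is a nonnegative quantity times the cost paid per excluded defector. A flat fee therefore preserves the oscillations, and a fee per defector amplifies them.**

## I. Introduction

Punishment and exclusion are two ways of protecting a public good against free-riders. Sasaki and Uchida [1] showed that cheap peer exclusion can establish cooperation when defectors are detected at no cost. Liu, Wang, Chen, and Perc [2] added a monitoring cost and let the sanction switch from punishment to exclusion at a threshold number of defectors. They observed stable coexistence numerically for intermediate thresholds, and they analyzed the extreme thresholds one fixed point at a time. For peer exclusion they also used a center manifold, an eigenvalue criterion for heteroclinic cycles, and a trapping region, and concluded that there is a stable limit cycle. A limit cycle was later reported for a repeated version of the game as well [3].

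The closest precedent for our method is due to Hauert, De Monte, Hofbauer, and Sigmund [4]. In the optional public goods game, they separated the variables by using the share of cooperators among participants, and so found a constant of motion. Ref. [2] applies this device to pool exclusion only. Using the constant of motion of one system as a Lyapunov function for a neighboring one is also a classical idea, familiar from Lotka–Volterra and rock–scissors–paper dynamics [5].

Here we combine these ideas to treat peer and pool exclusion together. The resulting identity shows that the limit cycle claim of Ref. [2] is false as stated, and so is Theorem 4 there. We prove the corrected statement, Theorem 2 below, for all group sizes and admissible parameters. Our Theorems 1 and 2 recover the other seven numbered theorems of Ref. [2] and make its local result on the heteroclinic cycle global. A separate argument, which these theorems do not need, proves its numerical finding of stable coexistence.

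## II. Model and Method

### A. Public goods game

We use the model of Ref. [2]. Groups of $N\ge2$ players are drawn at random from an infinite population. Cooperators ($C$) and switching players ($I$) contribute $c>0$, and defectors ($D$) contribute nothing. Contributions are multiplied by $r$, where $1<r<N$, and shared among all members who are not excluded. We write

$$
n=N-1,\qquad a=(r-1)c,\qquad b=\frac{rcn}{N},\qquad \sigma=b-a=c-\frac{rc}{N}>0 .
$$

### B. Switching strategy

Let $Y$ and $Z$ count the defectors and switching players among the $n$ co-players of a focal player. Fix a threshold $T\in\{0,\dots,N\}$. The payoffs are

$$
(\pi_C,\pi_D)=
\begin{cases}
(a,\ 0), & Y\ge T \text{ and } Z\ge1,\\
(a-bY/n,\ \ b-bY/n-\beta Z), & \text{otherwise},
\end{cases}
$$

and $\pi_I=a-(bY/n)\mathbf 1_{Y<T}-K$. Here $\beta$ is the fine, called $B$ in the pool model of Ref. [2]. The cost $K$ includes a monitoring cost $\tau$ and is given in the following table, which also defines two constants $d$ and $k$.

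| | $K$ for $Y<T$ | $K$ for $Y\ge T$ | $d$ | $k$ |
|---|---|---|---|---|
| Peer | $\tau+\gamma Y$ | $\tau+c_EY$ | $\tau$ | $nc_E$ |
| Pool | $\tau+G$ | $\tau+\delta$ | $\tau+\delta$ | $0$ |

The parameters $\beta,\gamma,c_E,G,\delta,\tau$ are positive throughout.

### C. Replicator dynamics

The frequencies $(x,y,z)$ of $C,D,I$ lie in the simplex $S_3$, and the co-players are sampled multinomially. Let $P_i=\mathbb E\pi_i$. Subtracting payoffs before averaging gives

$$
f:=P_D-P_C=\sigma-\mathbb E\,h(Y,Z),\qquad h=b\,\mathbf 1_{Y\ge T,\,Z\ge1}+\beta Z\,\mathbf 1_{Y<T}, \tag{1}
$$

$$
g:=P_I-P_C=\frac bn\,\mathbb E\big[Y\mathbf 1_{Y\ge T,\,Z=0}\big]-\mathbb EK. \tag{2}
$$

We have $\mathbb EK=d+ky$ when $T=0$. The same holds for every $T$ when the two sanctions are equally costly, that is, when $\gamma=c_E$ (peer) or $G=\delta$ (pool). With $x=1-y-z$, the replicator equations read

$$
\dot y=y[(1-y)f-zg],\qquad \dot z=z[(1-z)g-yf]. \tag{3}
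$$

On $z=0$ we have $f=\sigma>0$, and on $y=0$ we have $g<0$. For every $T$, these two edges therefore flow as $I\to C\to D$, and the vertices $I$ and $C$ are unstable.

A periodic orbit is understood to be nonconstant, and a *limit cycle* is an isolated periodic orbit. Since the edges are invariant segments, periodic orbits can lie only in the interior.

## III. Results

### A. Evolutionary dynamics under peer-based sanctions

Under pure punishment ($T=N$), every interior orbit converges to $D$ (Appendix A).

For pure exclusion ($T=0$), the following calculation covers both the peer and the pool model. As in Refs. [2, 4], we map the interior of $S_3$ onto the open unit square, here by

$$
s=x+y,\qquad u=\frac{y}{x+y}.
$$

The event $Z=0$ has probability $s^n$, and given this event $Y$ has mean $nu$. Hence $f=bs^n-a$ and $g=bus^n-d-kus$. Equation (3) gives $\dot u=u(1-u)f$ and $\dot s=s(1-s)(uf-g)$, that is,

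$$
\dot u=u(1-u)(bs^n-a),\qquad \dot s=s(1-s)\,[\,d-u(a-ks)\,]. \tag{4}
$$

Only the factor $a-ks$ prevents the variables from separating. We freeze it at the value of $s$ where $\dot u$ changes sign, setting

$$
s_*=(a/b)^{1/n}\in(0,1),\qquad A=a-ks_*,
$$

and take the constant of motion of the frozen system,

$$
H(u,s)=\int_{1/2}^{u}\frac{A\xi-d}{\xi(1-\xi)}\,\mathrm d\xi+\int_{1/2}^{s}\frac{b\xi^n-a}{\xi(1-\xi)}\,\mathrm d\xi. \tag{5}
$$

Along the true system (4), $\dot H=(bs^n-a)[(Au-d)+d-u(a-ks)]$. Thus

$$
\boxed{\ \dot H=k\,b\,u\,(s-s_*)(s^n-s_*^n)\ \ge\ 0.\ } \tag{6}
$$

For peer exclusion $k>0$, and (6) rules out periodic orbits. When excluders can invade defectors, that is, when $a-d>k$, it drives every nonconstant interior orbit to the heteroclinic cycle $C\to D\to I\to C$ (Appendix B).

The figures of Ref. [2] use the values

$$
N=5,\quad r=3,\quad c=1,\quad \tau=0.1,\quad \beta=\gamma=c_E=G=\delta=0.4. \tag{7}
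$$

Here $a-d=1.9>1.6=k$, so the attractor at $T=0$ is the heteroclinic cycle. For the same values and $T=1,2,3$, there is exactly one interior fixed point, and it is asymptotically stable (Appendix C).

### B. Evolutionary dynamics under pool-based sanctions

Pure punishment again leads every interior orbit to $D$. For pure exclusion $k=0$, so (6) says that $H$ is conserved. If $d<a$, the interior consists of one center and the closed orbits around it (Appendix B). The three strategies then coexist, oscillating with an amplitude set by the initial state.

For the values (7) and $T=1,2,3,4$, there is exactly one interior fixed point, and it is asymptotically stable (Appendix C).

## IV. Discussion

Identity (6) yields the closed orbits of pool exclusion, as well as the instability of the interior fixed point and the stability of the heteroclinic cycle for peer exclusion. Each of these has its own calculation in Ref. [2]. The identity also changes the interpretation of peer exclusion. In the cyclic regime $a-d>k$, every frequency comes arbitrarily close to zero along each nonconstant interior orbit, so the oscillations do not protect cooperation from near extinction.

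The two disagreements with Ref. [2] can be checked directly. First, the trapping region in Appendix B.4 there needs $\dot s<0$ along a whole segment $x+y=\text{const}$. By (4), every interior segment of this kind has $\dot s>0$ where $u<d/a$. Second, Theorem 4 there asserts that $D$ is stable for peer exclusion when $a-d=k$. In that case $\dot z=kz^2(1-z)$ on the edge $x=0$, so $D$ is unstable.

The repeated game of Ref. [3], with exclusion in the first round and no mutation, is peer exclusion with $c$ rescaled. It therefore has no periodic orbit either. For intermediate thresholds our results are more limited: they assume equally costly sanctions, and the stability they give is local.

## Appendix A

### Peer and pool punishment

**Theorem 1.** *Let $T=N$, and put*

$$
z_R=\frac{\sigma+\tau+n\gamma}{n(\beta+\gamma)}\ \ \text{(peer)},\qquad z_R=\frac{\sigma+\tau+G}{n\beta}\ \ \text{(pool)}.
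$$

*The fixed points are the three vertices and, if $z_R<1$, the point $(0,1-z_R,z_R)$. The vertex $D$ is asymptotically stable and attracts every interior orbit. The other fixed points are unstable.*

*Proof.* Here $f=\sigma-n\beta z$ and $g=-\mathbb EK\le-\tau$. In the interior, $\log(z/x)$ has derivative $g$, so $z\to0$. The derivative $f$ of $\log(y/x)$ then tends to $\sigma$, so $x\to0$.

At $D$ both other strategies earn strictly less than defectors, so $x$ and $z$ decay exponentially nearby. On the edge $x=0$, the difference $P_I-P_D=n\beta z-\sigma-\mathbb EK$ is affine and increasing in $z$, and it vanishes at $z_R$. A fixed point inside this edge is therefore repelling along it. The other edges were treated in Sec. II C. ∎

This gives Theorems 1, 5, and 6 of Ref. [2], whose derivations assume $z_R<1$.

## Appendix B

### Peer and pool exclusion

**Theorem 2 (main theorem).** *Let $T=0$. Neither model has a limit cycle. If $d\ge a$, there is no periodic orbit at all. If $d<a$, the following statements hold.*

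1. *The fixed points are the three vertices, together with*
$$
R=\Big(0,\ \frac{a-d}{k},\ 1-\frac{a-d}{k}\Big)\quad\text{if } a-d<k,
$$
$$
Q=\Big(s_*-\frac{s_*d}{A},\ \frac{s_*d}{A},\ 1-s_*\Big)\quad\text{if } d<A.
$$
*The points $C$, $I$, and $R$ are unstable. The vertex $D$ is asymptotically stable if $a-d<k$, and unstable otherwise.*

2. *For pool exclusion, $Q$ is neutrally stable and every other interior orbit is closed.*

3. *For peer exclusion, there is no periodic orbit. If $d<A$, then $Q$ is unstable, and the boundary of $S_3$ is asymptotically stable and attracts every interior orbit other than $Q$.*

4. *For peer exclusion with $a-d\ge k$, the boundary is an asymptotically stable heteroclinic cycle $C\to D\to I\to C$. If $a-d>k$, the whole cycle is the $\omega$-limit set of every interior orbit other than $Q$.*

*Proof.* If $d\ge a$, then (4) gives $\dot s>0$ throughout the interior, so no orbit is periodic. Assume from now on that $d<a$. The absence of limit cycles will follow from parts 2 and 3.

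*(1) Fixed points.* By (4), an interior point is fixed exactly when $s=s_*$ and $Au=d$, which gives $Q$. On the edge $x=0$,

$$
\dot z=z(1-z)(a-d-k+kz).
$$

If $a-d\ge k$, this edge flows from $D$ to $I$, so $D$ is unstable. If $a-d<k$, the only fixed point inside the edge is $R$, which repels along it. In this case the growth rates of $x$ and $z$ at $D$, namely $-\sigma$ and $a-d-k$, are both negative, so $D$ is asymptotically stable. The other edges were treated in Sec. II C.

*The shape of $H$.* Suppose $d<A$. Each integrand in (5) changes sign once, from negative to positive, and has simple poles at $0$ and $1$. Hence $H$ increases strictly along every ray from $Q$ in the square, and $H\to+\infty$ at the boundary. Its sublevel sets are compact. Each level set above the minimum meets every ray once, so it is a simple closed curve around $Q$.

*(2) Closed orbits.* Here $k=0$ and $A=a>d$. By (6), the level curves of $H$ are invariant. They contain no fixed point, so each is a periodic orbit. They fill the interior apart from $Q$ and shrink to $Q$, which is therefore neutrally stable.

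*(3) Growing oscillations.* Here $k>0$. If $H$ is constant along an orbit over some time interval, then (6) forces $s\equiv s_*$ there. Then $\dot s=\dot u=0$, and the orbit is a fixed point. Thus $H$ increases strictly along every nonconstant interior orbit, and no orbit is periodic.

Let $d<A$, and take an interior orbit other than $Q$. We use LaSalle's invariance argument [6]. If $H$ had a finite limit along the orbit, the orbit would stay in a compact sublevel set. Its $\omega$-limit set would be a nonempty invariant subset of the interior on which $H$ is constant and exceeds $H(Q)$. It would thus consist of interior fixed points other than $Q$, and there are none. So $H\to\infty$, the orbit approaches the boundary, and $Q$ is unstable.

The sets $\partial S_3\cup\{H>\lambda\}$ are forward invariant and form a neighborhood base of $\partial S_3$. Hence the boundary is also stable.

*(4) Heteroclinic cycle.* If $a-d\ge k$, the edges flow as $C\to D\to I\to C$. Moreover $A>a-k\ge d$, so part 3 applies.

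Now let $a-d>k$. The $\omega$-limit set $\Omega$ of an interior orbit other than $Q$ is a nonempty closed invariant subset of the boundary, so it contains a vertex. The orbit cannot converge to this vertex, because the next strategy in the cycle has a positive growth rate near it. Hence, for some small $\epsilon>0$, the frequency of the vertex strategy falls through $1-\epsilon$ at arbitrarily late times. These crossings accumulate at a boundary point where that frequency equals $1-\epsilon$ and has nonpositive derivative. Such a point lies on the outgoing edge. So $\Omega$ contains this edge and the next vertex, and repeating the argument gives $\Omega=\partial S_3$. ∎

The hypothesis of Theorems 2 and 3 of Ref. [2] implies $ks_*<a-d<k$, so those theorems follow from parts 1 and 3. Its Theorems 7 and 8 follow from parts 1 and 2, and its Appendix B.3 follows from part 4.

## Appendix C

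### C.1 Intermediate thresholds

Let $1\le T\le n$, and let $Y',Z'$ count the defectors and switching players among $n-1$ sampled players. Put

$$
m=n-T,\qquad v=1-y,\qquad L=\binom{n-1}{T-1}y^{T-1},
$$

$$
q=\Pr(Y'<T),\qquad w=\Pr(Y'\ge T-1,\ Z'=0),
$$

$$
\Lambda=L\Big(\frac b\beta\sum_{i=0}^{m}v^{m-i}x^i-mv^m\Big)-q. \tag{8}
$$

**Theorem 3.** *Let $1\le T\le n$, let the two sanctions be equally costly, and assume $\sigma\le(N-T)\beta\le b$. Suppose that $f\le0<g$ at some state $(x_0,y_0,z_0)\in S_3$. Then there is exactly one interior fixed point, and it has $y<y_0$. It is asymptotically stable if $n\beta\Lambda>k$ there.*

*Proof.* We use the coordinates $(y,z)$.

*Monotonicity.* By (2), $g=byw-d-ky$. Replacing a cooperator by a defector can only help the event that defines $w$, and replacing one by a switching player can only hinder it. So $g/y=bw-k-d/y$ has positive $y$-derivative, and $g_z\le0$.

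The standard rule for differentiating a multinomial mean is $\partial_y\mathbb Eh=n\,\mathbb E[h(Y'+1,Z')-h(Y',Z')]$, and likewise for $z$. For $y<1$ it gives

$$
\begin{aligned}
f_y&=-n\,\mathbb E\big[(b-\beta Z')\mathbf 1_{Y'=T-1,\,Z'\ge1}\big]
=-nbL(v^m-x^m)+n\beta mLv^{m-1}z,\\
f_z&=-nb\Pr(Y'\ge T,\ Z'=0)-n\beta q=-nb(w-Lx^m)-n\beta q .
\end{aligned} \tag{9}
$$

Thus $f_z<0$. Also $f_y\le0$, since $\beta Z'\le\beta m\le b$ when $Y'=T-1$.

*Existence.* Since $f(y,0)=\sigma$ and $g(0,z)=-d$, both $y_0$ and $z_0$ are positive. On the edge $x=0$,

$$
\frac{f(y,1-y)}{y^n}=\sigma-\sum_{j<n}\binom nj\,[h(j,n-j)-\sigma]\Big(\frac{1-y}{y}\Big)^{n-j}.
$$

Each bracket is nonnegative, because $h(j,n-j)$ either equals $b$ or is at least $(N-T)\beta$. As $f_z<0$, the expression is nonpositive at $y_0$. Some bracket is therefore positive, and the expression is negative for $0<y<y_0$.

Hence $f=0$ defines a continuous graph $z=\zeta(y)$ over $[0,y_0]$. It lies in the interior for $0<y<y_0$, and $\zeta(y_0)\le z_0$. Along this graph, $g$ runs from $-d$ to a value at least $g(y_0,z_0)>0$. So $f=g=0$ at an interior point with $y<y_0$.

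*Uniqueness.* Take two distinct interior fixed points. Since $f_z<0$, their $y$-coordinates differ, say $y_1<y_2$. If $z_1<z_2$, then $f$ is strictly smaller at the second point. If $z_1\ge z_2$, then $g/y$ is strictly larger there. Both cases contradict $f=g=0$.

*Stability.* At the fixed point, the linearization of (3) is

$$
J=\begin{pmatrix}yv&-yz\\-yz&z(1-z)\end{pmatrix}\begin{pmatrix}f_y&f_z\\g_y&g_z\end{pmatrix}.
$$

There $g_y=y\,\partial_y(g/y)>0$, so $\det J=xyz\,(f_yg_z-f_zg_y)>0$.

The function $M=byw$ is a homogeneous polynomial of degree $n$ in $(x,y)$. In our coordinates, Euler's identity for it reads $yM_y-(1-z)M_z=nM$. Using this, then (9), and finally $v-x=z$, we obtain

$$
\begin{aligned}
\operatorname{tr}J&=yvf_y-yzf_z+kyz-nbyzw\\
&=yz\,[k+n\beta(q+mLv^m)]-nbyL\,(v^{m+1}-x^{m+1})\\
&=yz\,(k-n\beta\Lambda).
\end{aligned}
$$

If $n\beta\Lambda>k$, both eigenvalues therefore have negative real part. ∎

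### C.2 Stable coexistence

**Theorem 4.** *For the values (7), the peer model with $T=1,2,3$ and the pool model with $T=1,2,3,4$ each have exactly one interior fixed point, and it is asymptotically stable.*

*Proof.* We have $n=4$, $b=2.4$, and $\sigma=\beta=0.4$, so $\sigma\le(N-T)\beta\le b$. Formula (8) becomes

$$
\Lambda=\begin{cases}
2v^3+6x(v^2+vx+x^2), & T=1,\\
v^2(10y-1)+18xy(v+x), & T=2,\\
v(14y^2-y-1)+18xy^2, & T=3,\\
6y^3-1, & T=4.
\end{cases}
$$

*(1) Pool model.* Here $d=0.5$ and $k=0$, so we need $\Lambda>0$. Take the state $(0,3/4,1/4)$. Since $h\ge\beta Z$, we have $f\le0.4-1.6z=0$ there, while $g=2.4(3/4)^4-0.5>0$. So Theorem 3 applies.

At the fixed point $yw=5/24$, and the union bound gives $w\le L$. This yields $y>1/4$ for $T=2$, $y>2/5$ for $T=3$, and $y^3>1/6$ for $T=4$. In each case $\Lambda>0$, and for $T=1$ this is immediate.

*(2) Peer model.* Here $d=0.1$ and $k=n\beta=1.6$, so we need $\Lambda>1$. We have

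$$
f=0.4-2.4\sum_{j=T}^{4}\binom4j y^j(v^{4-j}-x^{4-j})-1.6zq,
$$

$$
g=2.4y\sum_{j=T-1}^{3}\binom3j y^jx^{3-j}-0.1-1.6y .
$$

The following values, rounded to three decimals, show that Theorem 3 applies.

| $T$ | $(x_0,y_0,z_0)$ | $f$ | $g$ |
|---|---|---|---|
| 1 | $(0.52,\ 0.4,\ 0.08)$ | $-0.173$ | $0.008$ |
| 2 | $(0.32,\ 0.6,\ 0.08)$ | $-0.110$ | $0.014$ |
| 3 | $(0.12,\ 0.8,\ 0.08)$ | $-0.056$ | $0.045$ |

At the fixed point, $w=(1.6+0.1/y)/2.4>0.7$. Since $w\le(1-z)^3$, we get $z<1/8$. Also $w\le\Pr(Y'\ge T-1)$. This probability increases with $y$, and it equals $0.657$ at $(T,y)=(2,0.3)$ and $0.648$ at $(T,y)=(3,0.6)$. Together with $v>1-y_0$ and $x=v-z$, this gives the following strict lower bounds. The last column is obtained by substituting the others into $\Lambda$.

| $T$ | $y>$ | $v>$ | $x>$ | $\Lambda>$ |
|---|---|---|---|---|
| 1 | $0$ | $0.6$ | $0.475$ | $2.9$ |
| 2 | $0.3$ | $0.4$ | $0.275$ | $1.3$ |
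| 3 | $0.6$ | $0.2$ | $0.075$ | $1.1$ |

In all three cases $\Lambda>1$. ∎
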